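# Selecting an efficient production unit when the frontier is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The frontier estimator of Martins-Filho and Yao (2007) declares one production unit efficient. We ask how efficient a unit chosen from the data can be, and whether the top-ranked unit is the one to choose. Suppose that the log frontier is Hölder of order $s$ in $D$ inputs, the input density is bounded below, efficiency has constant conditional mean and variance, and log inefficiency has a regular conditional distribution function of order $u^\alpha$ near zero. For $1\le\alpha<2+D/s$, the minimax expected inefficiency of the chosen unit is of order $\delta_n/\ln n$, where $\delta_n=(\ln n/n)^{s/(\min(\alpha,2)s+D)}$ is the usual uniform rate for the shape of the frontier. For $\alpha\ge2+D/s$ it is of order $n^{-1/\alpha}$. Both rates are attained by a split-sample lottery that never selects the top-ranked candidate. With one input, $s=2$, $1\le\alpha<5/2$, a smooth kernel and the bandwidths that Martins-Filho and Yao use to locate the frontier, the unit they declare efficient misses the optimal rate. Exact minimax constants are obtained for gamma inefficiency with a frontier known only up to a band, and for exponential inefficiency with uniform inputs and $s\le1$.

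*JEL classification:* C14; C44

*Keywords:* Nonparametric frontier; Benchmarking; Ranking and selection; Super-efficiency; Minimax risk

## 1. Introduction

Frontier analysis is often used to name a best-practice unit that others should study. Let $Y_t=\rho(X_t)R_t$, $t=1,\dots,n$, where $Y_t$ is output, $X_t$ is a vector of $D$ inputs, $\rho$ is the frontier and $R_t\in(0,1]$ is efficiency. Martins-Filho and Yao (2007), henceforth MY, estimate the shape of $\rho$ by local linear regression and rescale the estimate until it touches the data. A single unit then lies on the estimated frontier. MY note in their simulations that it need not be the most efficient one. We ask how inefficient that unit can be, and whether another choice is better.

The existing theory gives one guarantee. If the log shape is estimated with uniform error $\delta$, the log efficiency of the top-ranked unit is within $2\delta$ of the best in the sample. Rates for the shape are well understood, both for moment methods (Stone, 1982) and for boundary methods (Hall and Van Keilegom, 2009; Jirak et al., 2014). They do not say whether choosing a good unit is as hard as estimating the frontier.

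Selection itself has been studied in other settings. Horrace and Schmidt (2000) and Horrace (2005) make inference about the best firm under parametric frontiers, and Gu and Koenker (2023) treat selection as a compound decision problem. Andersen and Petersen (1993) rank efficient units by super-efficiency, which Banker and Chang (2006) found to work poorly in simulations. Mahdian et al. (2022) show that taking the highest observed value can be far from optimal when values are adversarial and errors have known distributions. Here the roles are reversed: efficiencies are random, and the error comes from an unknown function. We know of no earlier minimax result for selection under a nonparametric frontier.

Under the assumptions of Section 3, where $\alpha$ is the order of the inefficiency distribution at zero and $s$ is the smoothness of the frontier, we obtain four results.

First, the expected inefficiency of any selected unit is bounded by a multiple of the expected amount of log output that units could lose and still be selected. A large lead over the other units therefore weakens the guarantee. A lottery with no tuning parameter, applied to scores from an independent estimate of the shape, exploits this and divides the estimation error by a logarithm.

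Second, for $1\le\alpha<2+D/s$ this improves the plug-in guarantee by the factor $\ln n$, and no rule has a better rate. In that range no rule finds the best unit with probability bounded away from zero uniformly over the model. For $\alpha>2+D/s$ the best unit can be found.

Third, for $D=1$, $s=2$, $1\le\alpha<5/2$ and a smooth kernel, the unit declared efficient by MY is not rate optimal under their bandwidth condition.

Fourth, we find the exact minimax constant in the two cases named in the abstract.

Several tools are borrowed. The calculation in Lemma 1 is the information rent formula of Myerson (1981), and is related to the "u,v" estimators of Robbins (see Zhang, 2005). Hartline and Roughgarden (2008) mix lotteries of geometrically increasing sizes to make that rent large, whereas we need it small. Exponential selection weights appear in McSherry and Talwar (2007), and Taylor (2016) randomizes over a top quantile to guard against a misspecified objective.

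Section 2 describes the model and the rules. Section 3 gives the assumptions and main theorems. Section 4 derives the exact constant for exponential inefficiency, and Section 5 concludes. All proofs are in the Appendix.

## 2. The frontier model and the selection rules

MY assume that $E(R_t|X_t)=\mu_R$ and $V(R_t|X_t)=\sigma_R^2$, so that $\sigma(x)=V(Y_t|X_t=x)^{1/2}=\sigma_R\rho(x)$. Write
$$f=\ln\rho,\qquad U_t=-\ln R_t,\qquad Z_t=\ln Y_t=f(X_t)-U_t,$$
and let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered inefficiencies.

A *selection rule* is a probability vector $\pi=(\pi_1,\dots,\pi_n)$ that depends measurably on the data. It selects $\tau=t$ with probability $\pi_t$, and its *risk* is $EU_\tau$. The *margin* of unit $t$ is
$$M_t=\int_0^\infty\pi_t(Z_1,\dots,Z_t-v,\dots,Z_n;X_1,\dots,X_n)\,dv .$$

Given a positive estimate $\tilde\sigma$ of the shape, called the *pilot*, define efficiency scores as in MY:
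$$\tilde R_t=\frac{Y_t/\tilde\sigma(X_t)}{\max_i Y_i/\tilde\sigma(X_i)}.$$
Order them as $1=\tilde R_{(1)}>\tilde R_{(2)}>\cdots$ and put $d_j=-\ln\tilde R_{(j)}$. Ties may be broken arbitrarily. We consider three rules.

- The **top-ranked rule** selects the unit with score one.
- The **harmonic lottery** of size $k$ selects rank $j\le k$ with probability $1/(jH_k)$, where $H_k=\sum_{j\le k}1/j$.
- The **power lottery** discards the top-ranked unit and selects rank $j\ge2$ with probability $\tilde R_{(j)}^{\lambda}$, where $\lambda>0$ solves $\sum_{j\ge2}\tilde R_{(j)}^{\lambda}=1$.

None of them depends on the scale of $\tilde\sigma$. We therefore measure the error of the pilot by
$$\Delta=\sup_x\ln\frac{\rho(x)}{\tilde\sigma(x)}-\inf_x\ln\frac{\rho(x)}{\tilde\sigma(x)}.$$

## 3. Characterization of the selection rules

### 3.1. Assumptions and finite sample bounds

**Assumption A1.** The pairs $(X_t,R_t)$ are independent and identically distributed. $X_t$ takes values in $[0,1]^D$ and has a density bounded below by $\underline g\in(0,1]$.

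**Assumption A2.** $E(R_t|X_t)=\mu_R$ and $V(R_t|X_t)=\sigma_R^2$ for unknown constants $\mu_R$ and $\sigma_R$.

**Assumption A3.** Given $X_t=x$, $U_t$ has density $q(u|x)$ and distribution function $Q(u|x)$. (1) $uq(u|x)\le AQ(u|x)$ for all $u>0$. (2) For some $\alpha>0$, $\underline cu^\alpha\le Q(u|x)\le\bar cu^\alpha$ for $0\le u\le1$, and $EU_t^2\le\bar c$, where $\bar c\ge1$.

**Assumption A4.** $f$ and its partial derivatives up to order $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

A3(1) holds with $A=1$ for every nonincreasing density, including the exponential and half-normal. It holds with $A=\alpha$ for gamma densities of shape $\alpha$. The case $\alpha=1$ corresponds to a positive density at the frontier. Independence of $R_t$ and $X_t$ is not required.

Let $\mathcal P$ be the class of distributions satisfying A1–A4 with fixed constants. We take $A$ and $\bar c$ large enough, and $\underline c$ small enough, that A3 admits every conditional density between $1/3$ and $3$ times the gamma density $u^{\alpha-1}e^{-u}/\Gamma(\alpha)$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the member of the class under study.

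**Lemma 1.** *Assume A1 and A3(1). For every rule and every $u_0\in(0,\infty]$,*
$$E\,U_\tau1\{U_\tau\le u_0\}\le A\,E\sum_t\min(M_t,u_0).$$
*If $q>0$ on $(0,\infty)$, then $E\sum_tM_t=E[Q(U_\tau|X_\tau)/q(U_\tau|X_\tau)]$.*

For example, let $R_t$ be uniform and independent of $X_t$, and apply the top-ranked rule with an independent pilot. The lemma gives
$$E(1/R_\tau)-1=E\,d_2 .$$
The expected Farrell inefficiency of the winner equals its expected log lead over the runner-up, that is, its expected log super-efficiency.

**Theorem 1.** *Assume A1 and A3(1), let $n\ge4$, and let the pilot be nonrandom or independent of the $n$ units. Then $d_j\le\Delta+U_{(j)}$ for all $j$, and:*

*(a) the harmonic lottery of size $k<n$ has risk at most $A\,Ed_{k+1}/H_k$;*

*(b) the power lottery has risk at most*
$$3A\,E\min_{2\le k\le n-2}\frac{d_{k+2}}{\ln k}.$$

No smoothness is used. If $f$ is merely bounded and A3(2) also holds, a constant pilot gives risk $O(1/\ln n)$ by Lemma 2 in the Appendix. An asymptotically efficient unit can thus be found without looking at the inputs. The next result shows that part (a) is sharp, including its constant.

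**Theorem 2.** *Assume A1, and let $U_t$ be independent of $X_t$ and gamma with shape $\alpha>0$ and scale $\beta>0$. Fix a known positive $\tilde\sigma$, and let $\rho$ range over the measurable functions with $0\le\ln(\rho/\tilde\sigma)\le\Delta_n$. Suppose that $\Delta_n$ is bounded and $N_n=n\Delta_n^\alpha\to\infty$. Then*
$$\inf_\pi\sup_\rho EU_\tau=(1+o(1))\,\frac{\alpha\Delta_n}{\ln N_n},$$
*and the harmonic lottery of size $\lceil N_n/\ln N_n\rceil$ attains this value. The maximal risk of the top-ranked rule is of exact order $\Delta_n$.*

### 3.2. Minimax rates

Put $\bar\alpha=\min(\alpha,2)$ and
$$\delta_n=\Big(\frac{\ln n}{n}\Big)^{s/(\bar\alpha s+D)},\qquad
\epsilon_n=\begin{cases}\delta_n/\ln n,&\alpha<2+D/s,\\ n^{-1/\alpha},&\alpha\ge2+D/s.\end{cases}$$

**Theorem 3.** *(a) Let $\alpha>0$. Compute the pilot of Lemma 3 from half of the sample and apply the power lottery to the other half. With a suitable bandwidth depending on $n,s,D,\alpha$, we have $\sup_{\mathcal P}EU_\tau\le C\epsilon_n$ for large $n$.*

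*(b) Let $\alpha\ge1$. Then $\inf_\pi\sup_{\mathcal P}EU_\tau\ge c\epsilon_n$ for large $n$, where the infimum is over all rules.*

For $\alpha<2+D/s$, the rate $\epsilon_n$ is faster even than the familiar pointwise rate $n^{-s/(\bar\alpha s+D)}$ for the frontier. For $\alpha\ge2+D/s$, it is the rate available when the frontier is known. Except at $\alpha=2$, the proof of (b) uses a single known gamma law independent of the inputs. Knowing that law would therefore not improve the rate.

**Corollary 1.** *Let $t^*$ be the most efficient unit in the sample. If $1\le\alpha<2+D/s$, then $\sup_\pi\inf_{\mathcal P}P(\tau=t^*)\to0$. If $\alpha>2+D/s$, there is a rule with $\inf_{\mathcal P}P(\tau=t^*)\to1$.*

### 3.3. The unit on the estimated frontier

Let $D=1$. MY regress $Y_t$ on $X_t$ by local linear smoothing to obtain $\hat m$. They then regress $(Y_t-\hat m(X_t))^2$ on $X_t$ in the same way to obtain $\hat\sigma^2$. To locate the frontier they use a bandwidth $g_n\to0$ with $ng_n^5/\ln n\to\infty$, and declare efficient the maximizer of $Y_t/\hat\sigma(X_t;g_n)$. This estimator is computed from the candidates themselves, so Theorem 2 does not cover it.

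**Theorem 4.** *Let $D=1$, $s=2$ and $1\le\alpha<5/2$. Let the kernel be a symmetric density supported in $[-1,1]$ and three times continuously differentiable on $\mathbb R$, and let $g_n$ be as above. If $\tau$ is the unit declared efficient by MY, with any convention when a variance estimate is undefined or not positive, then for large $n$*
$$\sup_{\mathcal P}EU_\tau\ge c\,\epsilon_n\times\begin{cases}(\ln n)^{(2\alpha-1)/(2\alpha+1)},&1\le\alpha\le2,\\ \ln n,&2<\alpha<5/2.\end{cases}$$

For $\alpha=1$, the optimal rate is $n^{-2/3}(\ln n)^{-1/3}$, while the MY unit has maximal risk at least $cn^{-2/3}$.

## 4. The exact constant for exponential inefficiency

The Monte Carlo study of MY uses uniform inputs and exponential $U_t$. For this design and $s\le1$, the minimax risk can be evaluated exactly. Let $\omega$ be the volume of the unit ball in $\mathbb R^D$.

**Theorem 5.** *Let $X_t$ be uniform on $[0,1]^D$, and let $U_t$ be independent of $X_t$ and exponential with known mean $\beta$. Let $f$ range over the functions with $|f(x)-f(x')|\le L\|x-x'\|^s$, where $0<s\le1$ and the norm is Euclidean. Then*
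$$\inf_\pi\sup_fEU_\tau=(1+o(1))\,\frac{L}{\ln n}\Big(\frac{\beta\ln n}{\omega Ln}\Big)^{s/(s+D)}.$$

With one input and a Lipschitz log frontier, the minimax risk is asymptotic to $\sqrt{\beta L/(2n\ln n)}$.

## 5. Conclusion

Under A1–A4 with $1\le\alpha<2+D/s$, the minimax inefficiency of a selected unit is smaller than the usual uniform error of frontier estimation by the factor $\ln n$. The gain is obtained by a lottery built from efficiency scores of the kind that MY compute.

These are worst-case comparisons with logarithmic gains, and we make no claim about their size in small samples. The power lottery needs no tuning, but our pilot uses $s$ and $\alpha$. We have not determined the optimal rate for $\alpha<1$, the exact constant for $s>1$, or the critical case $\alpha=2+D/s$ of Corollary 1.

## Appendix

**Proof of Lemma 1.** Condition on all inputs and on the inefficiencies of the units other than $t$. Write $\pi_t(u)$ for the probability of selecting $t$ when $U_t=u$. Then $M_t=\int_{U_t}^\infty\pi_t(u)\,du$. By A3(1) and Fubini's theorem,
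$$\int_0^{u_0}\pi_t(u)\,uq(u|X_t)\,du\le A\int_0^{u_0}\pi_t(u)Q(u|X_t)\,du=A\,E\int_0^{u_0}\pi_t(u)1\{U_t\le u\}\,du .$$
The last integral is at most $\min(M_t,u_0)$. Take expectations and sum over $t$. The equality in the display, with $u_0=\infty$, gives the second claim. □

**Proof of Theorem 1.** Condition on the pilot. Put $B=\ln(\rho/\tilde\sigma)$ and $W_t=B(X_t)-U_t$, with decreasing order statistics $W_{(j)}$. Ties have probability zero. Since $W_{(1)}\le\sup B$ and $W_{(j)}\ge\inf B-U_{(j)}$, we have $d_j=W_{(1)}-W_{(j)}\le\Delta+U_{(j)}$. By Lemma 1 it remains to bound $\sum_tM_t$.

(a) If the unit of rank $i$ is lowered to a value in $(W_{(j+1)},W_{(j)})$, with $j\ge i$, it has rank $j$. Hence
$$\sum_tM_t=\sum_{i\le j\le k}\frac{W_{(j)}-W_{(j+1)}}{jH_k}=\frac{d_{k+1}}{H_k}.$$

(b) Let $\lambda_0>0$ solve $\sum_{j\ge3}e^{-\lambda_0d_j}=1$. Lower any one of the $W_t$, and let $d_j'$ be the new gaps. The maximum does not increase, and the new $j$th largest value is at least $W_{(j+1)}$. Thus $d_j'\le d_{j+1}$ for $2\le j<n$, and $\sum_{j\ge2}e^{-\lambda_0d'_j}\ge1$. The exponent of the lottery is therefore at least $\lambda_0$ after any such change.

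The unit of rank $j\ge2$ consequently has margin at most
$$\int_0^\infty e^{-\lambda_0(d_j+v)}dv=e^{-\lambda_0d_j}/\lambda_0 .$$
These bounds sum to at most $2/\lambda_0$. The top unit, lowered by $v$, has probability zero for $v<d_2$ and at most $e^{-\lambda_0(v-d_2)}$ afterwards. Its margin is at most $1/\lambda_0$. So $\sum_tM_t\le3/\lambda_0$.

Finally, $ke^{-\lambda_0d_{k+2}}\le1$ gives $1/\lambda_0\le d_{k+2}/\ln k$. □

**Lemma 2.** *Under A1 and A3(2), $EU_{(k)}\le C(k/n)^{1/\alpha}$ for $1\le k\le\underline cn/2$.*

**Proof.** For $(2k/\underline cn)^{1/\alpha}\le u\le1$, Chernoff's bound gives $P(U_{(k)}>u)\le\exp(-\underline cnu^\alpha/8)$. Integration bounds $E\min(U_{(k)},1)$ as required. By the Cauchy–Schwarz inequality, $EU_{(k)}1\{U_{(k)}>1\}\le(n\bar c)^{1/2}e^{-\underline cn/16}$. □

**Proof of Theorem 2.** Drop the subscripts on $\Delta_n$ and $N_n$. For $k=\lceil N/\ln N\rceil$ we have $H_k\sim\ln N$, and $EU_{(k+1)}=o(\Delta)$ by Lemma 2. Theorem 1(a) with $A=\alpha$ gives the upper bound.

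For the lower bound, fix $\eta\in(0,1/2)$ and put $\lambda=(1+2\eta)\ln N/\Delta$. Partition the input space into $n^3$ sets of equal probability. Let $B=\ln(\rho/\tilde\sigma)$ be constant on each set, with independent values of density proportional to $e^{-\lambda\theta}$ on $[0,\Delta]$. With $W_t=B(X_t)-U_t$,
$$P(W_t>(1-\eta)\Delta)\le CN^{-(1+2\eta)(1-\eta)}\Delta^\alpha=o(1/n).$$
So with probability tending to one, the inputs lie in distinct sets and all $W_t\le(1-\eta)\Delta$.

On this observable event, the posterior density of $U_t$ is proportional to $u^{\alpha-1}e^{-(\lambda+1/\beta)u}$ on $[\max(-W_t,0),\Delta-W_t]$. The mean of a density restricted to an interval increases with both endpoints. Every posterior mean is therefore at least the mean of this density on $[0,\eta\Delta]$. That mean is $(1+o(1))\alpha/\lambda$, because $\lambda\to\infty$ and $\lambda\Delta\to\infty$. This bounds the Bayes risk of every rule. Let $\eta\downarrow0$.

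The top-ranked rule satisfies $U_\tau\le\Delta+U_{(1)}$, so its risk is $O(\Delta)$. Now take $B=\Delta1_S$, where $P(X_t\in S)=1/(nQ(\Delta))$. Then $P(W_t>0)=1/n$, so with probability at least $1/e$ exactly one unit has $W_t>0$. It is selected, and its inefficiency has the law of $U_1$ given $U_1<\Delta$, whose mean is at least $c\Delta$. □

**Lemma 3.** *Assume A1–A4, and partition $[0,1]^D$ into cubes of side $h$. From any $n'\ge n/3$ observations one can construct a pilot with the following property. Put $B=\ln(c_P\rho/\tilde\sigma)$, where $c_P=1$ if $\alpha<2$ and $c_P=\mu_R$ otherwise. Then $|B|\le C$, and for every cube $I$ and $0<z\le1$,*
$$P\Big(\sup_I|B|>C(h^s+z)\Big)\le C\exp(-cnh^Dz^{\bar\alpha}).\tag{A.1}$$
*In particular, $E\Delta\le C\delta_n$ if $h^s\asymp\delta_n$.*

**Proof.** If $\alpha<2$, let $V_t=Z_t$ and $v=f$, and let $T$ denote the maximum of a finite list. If $\alpha\ge2$, let $V_t=Y_t$ and $v=\mu_R\rho$, and let $T$ denote its average. Since $\mu_R\ge\underline c/e$, in both cases $v$ is Hölder of order $s$ with a uniform constant and has values in a known compact interval. In the second case this interval lies in $(0,\infty)$.

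Divide $I$ into $J^D$ equal subcubes. By equivalence of norms, $J$ can be fixed so that every polynomial of degree less than $s$ oscillates on each subcube by at most half of its supremum norm on $I$. Let $\hat p$ minimize over these polynomials
$$\Lambda(p)=\max_{I'}\big|T\{V_t-p(X_t):X_t\in I'\}\big|,$$
the maximum being over subcubes. Put $\hat p=0$ if a subcube is empty.

Let $p_0$ be a Taylor polynomial of $v$ in $I$. On some subcube, $\hat p-p_0$ has constant sign and modulus at least $\frac12\sup_I|\hat p-p_0|$. Since $T$ is monotone and commutes with adding constants, when no subcube is empty
$$\sup_I|\hat p-p_0|\le4\Lambda(p_0)\le Ch^s+4\max_{I'}\big|T\{V_t-v(X_t):X_t\in I'\}\big|.$$

If $\alpha<2$, each term in the last maximum is the smallest $U_t$ in a subcube. The probability that a subcube has no unit with $U_t\le z$ is at most $\exp(-cnh^Dz^\alpha)$. If $\alpha\ge2$, a subcube has at least $cnh^D$ units except with probability $e^{-cnh^D}$, and Hoeffding's inequality applies by A2.

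Truncate $\hat p$ to the known interval containing the range of $v$. Let $\tilde\sigma$ be the exponential of the result in the first case, and the result itself in the second. This proves (A.1). The last claim follows from a union bound over cubes, with $z$ a large multiple of $h^s$. □

**Lemma 4.** *Let a vector $\theta$ index the log frontier $f_\theta$, and let $p(\theta,\mathbf z)$ be the joint density of $\theta$ and the data $\mathbf z$ under a prior. Fix $v>0$, and let $\iota_j$ be the $j$th unit vector. Suppose that for each $t$ there is a measurable index $j=j(\theta,X_t)$ such that replacing $\theta$ by $\theta+v\iota_j$ raises $f_\theta(X_t)$ by $v$ and leaves the index unchanged. Suppose also that on an event $G$,*
$$p(\theta+v\iota_j,\mathbf z)\ge\kappa\,p(\theta,\mathbf z)\quad\text{for all }j .$$
*Then, under the joint law, every rule and every Borel set $S$ satisfy*
$$P(U_\tau-v\in S)\ge\kappa\,[P(U_\tau\in S)-P(G^c)].$$

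**Proof.** Fix $\mathbf z$ and $t$, so that $U_t=f_\theta(X_t)-Z_t$ is a function of $\theta$. The sets $\{\theta:j(\theta,X_t)=j\}$ are disjoint, and translation by $v\iota_j$ maps the $j$th set into itself. A change of variables on each set gives
$$\int1\{U_t-v\in S\}\,p\,d\theta\ge\kappa\int1\{U_t\in S\}1_G\,p\,d\theta .$$
Multiply by $\pi_t(\mathbf z)$, sum over $t$ and integrate over $\mathbf z$. □

**Proof of Theorem 3.** (a) Order statistics here refer to the candidate half. If $\alpha<2+D/s$, take $h^s\asymp\delta_n$. The integer $k=\lceil n\delta_n^\alpha\rceil$ grows as a positive power of $n$, up to logarithms. Theorem 1(b) and Lemmas 2 and 3 give
$$EU_\tau\le C\,(E\Delta+EU_{(k+2)})/\ln k\le C\delta_n/\ln n .$$

If $\alpha\ge2+D/s$, take $h\asymp n^{-1/(2s+D)}$, so that $h^s\le Cn^{-1/\alpha}$. By (A.1), $E|B(x)|^{\alpha+1}\le Ch^{s(\alpha+1)}$ for every $x$. Put $T=\max_t(|B(X_t)|-U_t)_+$ over the candidates. By A3(2) and independence of the pilot,
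$$ET\le Cn\,E|B(X)|^{\alpha+1}\le Cn^{-1/\alpha},$$
where $X$ is the input of a candidate. Since $-2U_t-T\le B(X_t)-U_t\le T$, we have $d_4\le2U_{(4)}+2T$. Apply Theorem 1(b) with $k=2$, and Lemma 2.

(b) If $\alpha\ge2+D/s$, it suffices that $U_\tau\ge U_{(1)}$ and $P(U_{(1)}>u)\ge1-n\bar cu^\alpha$. Let $1\le\alpha<2+D/s$, and let $X_t$ be uniform. Choose $h$ with $1/h$ an integer and $\delta:=h^s\asymp\delta_n$, so that $nh^D\delta^{\bar\alpha}\asymp\ln n$.

*The prior.* Let $x_j$ be the centres of the cubes of side $h$. Let $\psi$ be smooth and supported in $(-1,1)^D$, with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]^D$. Put
$$f_\theta=\sum_j\theta_j\psi_j,\qquad\psi_j(x)=\psi((x-x_j)/h),\qquad0\le\theta_j\le c_0\delta .$$
For small $c_0$, A4 holds and $0\le f_\theta\le\delta$. Put $\epsilon=c_0\delta/(2\ln n)$, and let the $\theta_j$ be independent with density proportional to $e^{-\theta/\epsilon}$ on $[0,c_0\delta]$. There are at most $n$ cubes, so $\max_j\theta_j\le c_0\delta-\epsilon$ with probability tending to one.

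*The conditional laws.* Given $X_t=x$, let $Z_t$ have density $p_{f_\theta(x)}$, for a family $p_a$ defined below. We show that for $0\le a\le a+w\le\delta$ there is a function $\xi$ with $\xi\le\ln(p_{a+w}/p_a)$ almost surely under $p_a$ and
$$|\xi|\le Cw/\delta,\qquad E_a\xi\ge-Cw\delta^{\bar\alpha-1},\qquad E_a\xi^2\le Cw^2\delta^{\bar\alpha-2}.\tag{A.2}$$

If $\alpha\ne2$, let $p_a(z)=q(a-z)$, where $q(u)=u^{\alpha-1}e^{-u}/\Gamma(\alpha)$. With $U=a-Z$, take
$$\xi=(\alpha-1)\ln(1+w/U)1\{U>\delta\}-w .$$
The first and third bounds follow from $EU^{-2}1\{U>\delta\}\le C\delta^{\bar\alpha-2}$. Because $(\alpha-1)q(u)/u=q'(u)+q(u)$,
$$(\alpha-1)EU^{-1}1\{U>\delta\}-1=-q(\delta)-Q(\delta)\ge-C\delta^{\alpha-1}.$$
Together with $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, this gives the second bound.

If $\alpha=2$, choose bounded functions $\varphi_0,\varphi_1,\varphi_2$ supported in $[-2,-1]$ with $\int e^{iz}\varphi_l(z)\,dz=1\{i=l\}$ for $i,l\in\{0,1,2\}$. Put
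$$p_a(z)=(a1\{z>-\delta\}-z)_+e^z+\sum_{i=0}^2\gamma_i(a)\varphi_i(z),$$
$$\gamma_i(a)=\frac{e^{ia}}{(i+1)^2}-\int(a1\{z>-\delta\}-z)_+e^{(i+1)z}dz .$$
Then $\gamma_i(0)=0$, $|\gamma_i'|\le C$ and $|\gamma_0'|\le C\delta$. For large $n$, $p_a$ is a density under which $R=e^{Z-a}$ has first two moments $1/4$ and $1/9$, so A2 holds. The density of $U=a-Z$ lies between $1/3$ and $3$ times $ue^{-u}$, so A3 holds.

Off $[-2,-1]$ we have $p_{a+w}\ge p_a$. On that interval $p_{a+w}/p_a=1+\chi$, where $|\chi|\le Cw$ and
$$\int_{-2}^{-1}\chi p_a=\gamma_0(a+w)-\gamma_0(a)\ge-Cw\delta .$$
Thus $\xi=1_{[-2,-1]}\ln(1+\chi)$ satisfies (A.2).

*The shift.* Fix $\theta$ with $\max_j\theta_j\le c_0\delta-\epsilon$, an index $j$ and $v\le\epsilon$. Apply (A.2) to each observation with $w=v\psi_j(X_t)$, which is nonzero with probability at most $(2h)^D$. The log likelihood ratio of $\theta+v\iota_j$ to $\theta$ is then bounded below by a sum of independent terms. The terms are bounded in modulus by $C/\ln n$. Their sum has mean at least $-Cnh^D\epsilon\delta^{\bar\alpha-1}\ge-C$ and variance at most $Cnh^D\epsilon^2\delta^{\bar\alpha-2}\le C/\ln n$. By Bernstein's inequality, the sum exceeds some constant $-C_1$ with probability at least $1-n^{-2}$. The prior density ratio is at least $e^{-1}$.

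Fix an integer $J$. Take a union bound over $j$ and over $v=i\epsilon/J$, $i=1,\dots,J$. Lemma 4 then applies to all these $v$, with $\kappa=e^{-C_1-1}$ and $P(G^c)\to0$. The index is that of the cube containing $X_t$. With $S=[0,\epsilon/J)$, the $J$ translates of $S$ are disjoint. Hence, uniformly over rules,
$$P(U_\tau<\epsilon/J)\le\frac1{J\kappa}+o(1).\tag{A.3}$$
Take $J\ge2/\kappa$ and note that $\epsilon\asymp\epsilon_n$. □

**Proof of Corollary 1.** If $1\le\alpha<2+D/s$, then $U_{(1)}=o_p(\epsilon_n)$ by Lemma 2. So (A.3) gives $P(\tau=t^*)\le1/(J\kappa)+o(1)$ under the prior, for every $J$.

If $\alpha>2+D/s$, use the top-ranked rule with the pilot of Lemma 3, computed from the whole sample with $h^s\asymp\delta_n$. It selects $t^*$ when $\Delta<U_{(2)}-U_{(1)}$, and $E\Delta=o(n^{-1/\alpha})$. By A3 the density of $U_t$ is at most $Cu^{\alpha-1}$ on $(0,1]$. Lemma 2 and a union bound over pairs of units with inefficiency below $Tn^{-1/\alpha}$ give, for fixed $T,\eta>0$ and large $n$,
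$$P(U_{(2)}-U_{(1)}\le\eta n^{-1/\alpha})\le C/T+CT^{2\alpha-1}\eta .$$
Let $\eta\downarrow0$ and then $T\to\infty$. □

**Proof of Theorem 4.** Let $X_t$ be uniform, and let $U_t$ be independent of it and gamma with shape $\alpha$ and scale one. Write $g=g_n$ and $\ell=(\ln n/n)^{1/5}$. Then $\ell=o(g)$ and $\zeta:=(\ln n/ng)^{1/2}=o(\ell^2)$.

*Stability of $\hat\sigma$.* With probability tending to one, every window $[x-g,x+g]$ contains at most $Cng$ inputs, and the normalized local linear design matrices are uniformly nonsingular on $[0,1]$. The weights then satisfy $\sum_tw_t(x)=1$ and
$$|w_t^{(i)}(x)|\le Cn^{-1}g^{-1-i}1\{|X_t-x|\le g\},\qquad i=0,\dots,3 .$$

Suppose first that $f=0$. Hoeffding's inequality on a grid of mesh $1/n$ gives $\sup|\hat m-\mu_R|=O_p(\zeta)$. The squared residuals therefore equal $(R_t-\mu_R)^2+O_p(\zeta)$ uniformly. The same inequality then gives
$$\sup g^i|(\hat\sigma^2-\sigma_R^2)^{(i)}|=O_p(\zeta),\qquad i\le2 .$$

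Now change the outputs by amounts $a_t$, keeping them bounded, and put
$$\|a\|=\sup_x(ng)^{-1}\sum_{|X_t-x|\le g}|a_t| .$$
Then $\hat m$ changes by at most $C\|a\|$, and the $t$th squared residual by at most $C(|a_t|+\|a\|)$. Hence $g^i(\hat\sigma^2)^{(i)}$ changes by at most $C\|a\|$.

Let $\psi(y)=(1-y^2)_+^3$, and for an integer $J$ with $J\ell\to0$ take
$$f(x)=c_0\ell^2\sum_{j=1}^J\psi\Big(\frac{x-(j-\frac12)/J}{\ell}\Big).$$
A4 holds for small $c_0$. With probability tending to one, each bump carries at most $4n\ell$ inputs. Relative to $f=0$, we then have $\|a\|\le C\ell^2(J\ell+\ell/g)=o(\ell^2)$. Therefore
$$\sup g^i\big|(\ln(\hat\sigma/\sigma_R))^{(i)}\big|=o_p(\ell^2),\qquad i=0,1,2.\tag{A.4}$$

*The case $2<\alpha<5/2$.* Take $J=\lceil1/(n\ell^{1+2\alpha})\rceil$. Then $J\to\infty$, $J\ell\to0$ and $J\ell^{1+2\alpha}\sim1/n$. Thus
$$P(Z_t>0)\le C/n,\qquad P(Z_t>c_0\ell^2/4,\ U_t>c_0\ell^2/4)\ge c/n .$$
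With probability bounded away from zero, exactly one unit has $Z_t>0$, and it is of the second kind. By (A.4) it is selected, outside an event of vanishing probability. So $EU_\tau\ge c\ell^2$, which is the claim.

*The case $1\le\alpha\le2$.* Take $J=1$, $r=n^{-2/(2\alpha+1)}$ and $u_0=r^{2/3}$. Then $r=o(\ell^2)$ and $nr^{\alpha+1/2}=1$. Call a unit *leading* if $U_t\le u_0$. By Chernoff's bound, with probability tending to one, every subinterval of $[0,1]$ of length $\sqrt r$ contains between $c(u_0/r)^\alpha$ and $C(u_0/r)^\alpha$ leading units.

Let $\hat\sigma_0$ be the estimator computed after moving all leading units onto the frontier. This change has $\|a\|\le Cu_0^{1+\alpha}=o(r)$. So $\sup|\ln(\hat\sigma/\hat\sigma_0)|=o_p(r)$, and $\hat\sigma_0$ also satisfies (A.4).

Put $B_0=f-\ln(\hat\sigma_0/\sigma_R)$. Uniformly, $B_0=f+o_p(\ell^2)$ and $B_0''=f''+o_p(1)$. Moreover $|f''|\le C$, and $f''\le-c$ for $|x-\frac12|\le\ell/4$. With probability tending to one, $B_0$ therefore has a maximizer $x^*=\frac12+o_p(\ell)$, and
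$$c\min(|x-x^*|^2,\ell^2)\le B_0(x^*)-B_0(x)\le C_2|x-x^*|^2\quad\text{for all }x .$$
Fix $T\ge1$ so that the middle term exceeds $(C_2+3)r$ when $|x-x^*|>T\sqrt r$ and $n$ is large.

Condition on the inputs, the set of leading units and the inefficiencies of the other units. This fixes $B_0$ and $x^*$. The leading inefficiencies remain independent, with distribution function $Q(u)/Q(u_0)$. By the counts above, the following event has conditional probability bounded away from zero: no unit within $T\sqrt r$ of $x^*$ has $U_t\le r$, and some unit within $\sqrt r$ of $x^*$ has $U_t\le2r$.

On this event the latter unit has $B_0(X_t)-U_t\ge B_0(x^*)-(C_2+2)r$. It beats every unit farther than $T\sqrt r$ from $x^*$ by at least $r$, which exceeds the $o_p(r)$ effect of replacing $\hat\sigma_0$ by $\hat\sigma$. So $U_\tau>r$ with probability bounded away from zero, and $EU_\tau\ge cr$. □

**Proof of Theorem 5.** Define
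$$\gamma=\frac D{s+D},\qquad h=\Big(\frac{\beta\ln n}{\omega Ln}\Big)^{1/(s+D)},\qquad\theta_*=Lh^s,\qquad\lambda_*=\frac{n\omega h^D}\beta .$$
Then $\lambda_*\theta_*=\ln n$ and $n/\lambda_*=n^{\gamma+o(1)}$. We must show that the minimax risk is $(1+o(1))/\lambda_*$.

Partition $[0,1]^D$ into cubes $I$ with centres $x_I$ and side $b=1/\lceil h^{-1}\ln\ln n\rceil$. There are $n^{\gamma+o(1)}$ cubes. Call a sample of size $(1+o(1))n$ *regular* if every cube contains $(1+o(1))nb^D$ of its inputs, uniformly. By Chernoff's bound, this fails with probability $o(n^{-3})$ for a suitable choice of the $o(1)$. Fix $\eta\in(0,1/2)$.

*Lower bound.* Let
$$f_\theta(x)=\max_I(\theta_I-L\|x-x_I\|^s),$$
which is in the class because $s\le1$. Let the $\theta_I$ be independent with density proportional to $e^{-\Psi}$ on $[0,\theta_*]$, where
$$\Psi(0)=0,\qquad\Psi'(\theta)=\lambda_*\big[1+\eta-(\theta/\theta_*)^{D/s}\big].$$
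Then $\Psi(\theta_*)=(\gamma+\eta)\ln n$, and $\int_0^{\theta_*}e^{-\Psi}\ge c/\lambda_*$. Fix $z>0$ and put $v=z/\lambda_*$. We have $P(\theta_I>\theta_*-v)=O(n^{-\gamma-\eta})$. So the event $G$ that the sample is regular and $\max_I\theta_I\le\theta_*-v$ has probability tending to one.

Raising $\theta_I$ by $v$ raises $f_\theta$ by at most $v$ and lowers it nowhere. Since $f_\theta\ge-L(\sqrt Db)^s=-o(\theta_*)$, the change is confined to a ball around $x_I$ of radius $h(\theta_I/\theta_*+o(1))^{1/s}$. On $G$ this ball contains at most $\beta\lambda_*[(\theta_I/\theta_*)^{D/s}+o(1)]$ inputs. Each multiplies the likelihood by at least $e^{-v/\beta}$. By concavity of $\Psi$, the prior density is multiplied by at least $e^{-v\Psi'(\theta_I)}$.

Lemma 4 therefore applies with $\kappa=e^{-(1+\eta+o(1))z}$, the index being the first cube that attains the maximum in $f_\theta(X_t)$. Taking $S=[0,\infty)$ gives, uniformly over rules,
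$$P(\lambda_*U_\tau\ge z)\ge e^{-(1+\eta)z}-o(1).$$
By Fatou's lemma, the Bayes risk is at least $(1-o(1))/((1+\eta)\lambda_*)$.

*Upper bound.* Reserve $\lceil n/\ln n\rceil$ units as candidates, and use the rest as a pilot sample. Call $I$ *inner* if $x_I$ is farther than $h$ from the boundary. An inner cube has $\nu\sim\omega(h/b)^D=o(\ln n)$ neighbours $I'$ with $\|x_{I'}-x_I\|\le h$, including itself. Let $\tilde f_I$ be the average, over these neighbours, of the largest pilot $Z_t$ in $I'$. For a candidate in an inner cube $I$, put $W_t=Z_t-\tilde f_I$. Set
$$\lambda=(1-2\eta)\lambda_*,\qquad\lambda'=(1-\eta)\lambda_*,\qquad w_*=(1+\eta)\gamma\theta_*,\qquad\phi(w)=e^{\lambda\min(w,w_*)}.$$
Select among these candidates with probabilities $\phi(W_t)/S$, where $S=\sum_t\phi(W_t)$. If this is undefined, select the first candidate. Note that $\phi\le e^{\lambda w_*}\le n^{(1-\eta)\gamma}$.

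Condition on regular pilot inputs. All bounds below are uniform in $f$. For a candidate in an inner cube $I$,
$$W_t=a_I+G_I-U_t+o(\theta_*),\qquad a_I=\nu^{-1}\sum_{I'}(f(x_I)-f(x_{I'})).$$
Here $G_I\ge0$ is the average over neighbours of the smallest pilot inefficiency in $I'$. These minima are independent exponentials with rates $(1+o(1))\lambda_*/\nu$. Hence $Ee^{\lambda'G_I}\le(2/\eta)^\nu=n^{o(1)}$.

The mean of $\|y\|^s$ over the unit ball is $\gamma$, so $|a_I|\le(\gamma+o(1))\theta_*$. In the sum of $a_I$ over inner cubes, terms involving two inner cubes cancel. The remaining terms involve only a fraction $O(h)$ of the cubes. The average of $\lambda a_I$ is thus $O(h\ln n)=o(1)$, and Jensen's inequality gives
$$\Phi:=b^D\sum_{I\text{ inner}}e^{\lambda a_I}\ge1-o(1).$$

A candidate in an inner cube $I$ with $U_t\le1/\lambda_*$ has $\phi(W_t)\ge n^{-o(1)}e^{\lambda a_I}$. The sum of $e^{\lambda a_I}$ over such candidates is a sum of independent terms bounded by $n^{(1-\eta)\gamma}$, with mean $\Phi n^{\gamma+o(1)}$. By Chernoff's bound,
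$$S\ge\Phi n^{\gamma-o(1)}\tag{A.5}$$
except with probability $o(n^{-3})$. On this event $\max_t\phi(W_t)=o(S)$. Since
$$M_t\le\frac{\int_{-\infty}^{W_t}\phi(w)\,dw}{S-\phi(W_t)}=\frac{\phi(W_t)/\lambda+e^{\lambda w_*}(W_t-w_*)_+}{S-\phi(W_t)},$$
and all other units have margin zero, we obtain
$$\sum_tM_t\le(1+o(1))\Big[\frac1\lambda+\frac{e^{\lambda w_*}\sum_t(W_t-w_*)_+}{\Phi n^{\gamma-o(1)}}\Big].$$

Now use $y_+\le e^{\lambda'y}/\lambda'$ and $Ee^{-\lambda'U_t}\le1/(\beta\lambda')$, together with $w_*-a_I\ge(\eta\gamma-o(1))\theta_*$. These give
$$E\,e^{\lambda w_*}\sum_t(W_t-w_*)_+\le\frac{n^{\gamma+o(1)}}{\lambda_*}\,b^D\sum_{I\text{ inner}}e^{\lambda a_I}e^{-(\lambda'-\lambda)(w_*-a_I)}\le\frac{\Phi n^{\gamma-\eta^2\gamma+o(1)}}{\lambda_*}.$$
The second term in the bracket therefore has expectation $o(1/\lambda_*)$.

Apply Lemma 1 with $A=1$ and $u_0=n$. The event that the pilot sample is irregular or (A.5) fails contributes at most $n^2o(n^{-3})=o(1/\lambda_*)$. The term $EU_\tau1\{U_\tau>n\}\le nEU_11\{U_1>n\}$ is exponentially small. Hence $EU_\tau\le(1+o(1))/((1-2\eta)\lambda_*)$. Letting $\eta\downarrow0$ in both bounds completes the proof. □
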